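\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Alternating birth-death processes with $m$ environment states: continuous stability tests have minimal dimension $m-2$}
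\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider alternating birth-death processes on $\N_0$ in an environment with $m\ge2$ states. Some of these states permit only births, the others only deaths, and all rates depend on the population size. For $m=2$ Daduna characterized ergodicity by the convergence of one series of products. We determine how far criteria of this kind extend.

We admit tests composed of finitely many sums, products, maxima, shifts, upper limits, continuous functions and continuous recursions. The dimension of a test is the largest topological dimension of the state space of one of its recursions. Our main result is that the least dimension of a test which decides ergodicity, or recurrence, for all positive rates is $m-2$. Every test of smaller dimension has the same outcome for some ergodic and some transient process. This happens even for unit birth and death rates and environment rates arbitrarily close to suitable constants. So three environment states rule out nested sums and products of any depth, and four rule out scalar recursions as well.

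The minimal dimension is the same for the two-sided process on $\Z$. The lower bound also applies to tests for regularity.
\end{abstract}
{\it MSC2020-classification}: 60J27 (Primary), 60K25, 60K37, 54F45 (Secondary)

\section{Introduction}

Queues, populations and storage systems are often modeled by a birth-death process which interacts with a finite environment. The joint process is a level-dependent quasi-birth-death process, and the first question about it is whether it is stable. If the rates converge as the level grows, there are drift conditions, see Cordeiro, Kharoufeh, Oxley \cite{CKO} and Georgiou, Wade \cite{GW}. For general rates, Bright and Taylor \cite{BT} express the stationary distribution through recursively defined matrices, and Hong, Zhang, and Zhao \cite{HZZ} give criteria for recurrence and positive recurrence in such terms. For random rates, Key \cite{Key} and Bolthausen, Goldsheid \cite{BG} decide recurrence by the sign of a Lyapunov exponent.

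Daduna \cite{Dad} exhibited a non-reversible class for which no matrices are needed. In his alternating birth-death process the environment has one state for births (rate $\lambda_n$ at level $n$) and one for deaths (rate $\mu_n$). These states are left at rates $\delta_n$ and $\beta_n$. If level and environment never jump simultaneously, his Theorem 2.1 says that a regular process is ergodic if and only if
\begin{equation}\label{eq:daduna}
\sum_{n=1}^\infty\Big(1+\frac{\lambda_n}{\mu_{n+1}}\Big)
\prod_{j=1}^n\frac{\lambda_{j-1}(\mu_j+\beta_j)}{\mu_j(\lambda_j+\delta_j)}<\infty .
\end{equation}
Up and down periods which are not exponential, as in the storage model of Kella and Whitt \cite{KW}, call for more environment states. One may hope that \eqref{eq:daduna} then has a longer analogue, with iterated sums and products or perhaps with continued fractions.

We show that this is not so, and we find exactly what is needed instead. With $m$ environment states, a recursion on a space of dimension $m-2$ is enough. No finite number of continuous recursions of smaller dimension can replace it, even if each is driven by the output of the earlier ones and arbitrary continuous functions, sums and products are inserted between them. Sufficiency is elementary, and our contribution is the lower bound. It does not follow from counting variables, because the total dimension of all recursions is unrestricted. Moreover, a test does not have to compute the stationary distribution. It only has to decide one property of the tail of the rate sequence.

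We know of no earlier lower bound of this kind for stability criteria. The closest work on Markov chains is that of Comte and Grosof \cite{CG}, who characterize the transition graphs for which a ratio of stationary probabilities has a simple product form. The principle that a simple group cannot be spread over the layers of a cascade is due to Krohn and Rhodes \cite{KR}, for finite automata. Related limitations of recurrent networks are proved by Merrill, Petty, Sabharwal \cite{MPS}, by Shakerinava, Khavari, Ravanbakhsh, Chandar \cite{SKRC}, and in \cite{Orbit}. These concern the tracking of finite groups by layers which are affine in their own state. Here the group is $PSL_{m-1}(\R)$, and the layers are merely continuous and may change with the level.

We restrict the rates step by step so that one operation of the test after the other becomes trivial. This strategy is borrowed from Furst, Saxe, and Sipser \cite{FSS}. Our restrictions are products of connected sets, which we obtain from Lebesgue's covering theorem.

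\medskip
\noindent\textbf{Structure of the paper.} Section \ref{s:tests} defines tests and states the main theorem, and Section \ref{s:cut} constructs a test of dimension $m-2$. Sections \ref{s:crit}--\ref{s:lower} prove the lower bound. Section \ref{s:reg} deals with regularity and Section \ref{s:two} with the two-sided process.

\noindent\textbf{Assumptions and conventions.} Processes are minimal, and ergodic means positive recurrent. The dimension of a subset of a Euclidean space is its covering dimension. We write $\one$ for a column of ones, $I$ for an identity matrix, $\adj$ for the adjugate and $|\cdot|$ for Euclidean norms. Intervals $(l,n]$ consist of integers.

\section{One-sided process with $m$ environment states}

Let $\{1,\dots,m\}$ be partitioned into non-empty sets $B$ and $D$. The process lives on $\N_0\times\{1,\dots,m\}$ and has the transitions
\[
\begin{array}{lll}
(n,i)\to(n+1,i)&\text{at rate }\lambda_n(i),& i\in B,\\
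(n,i)\to(n-1,i)&\text{at rate }\mu_n(i),& i\in D,\ n\ge1,\\
(n,i)\to(n,j)&\text{at rate }S_n(i,j),& j\ne i.
\end{array}
\]
All these rates are strictly positive, and the diagonal of $S_n$ is defined by $S_n\one=0$. A choice of all rates is called a \emph{setting}.

\subsection{Stability tests for the one-sided process}\label{s:tests}

\begin{defn}\label{d:test}
Let $\cR$ be a class of settings. A \emph{test of dimension at most $w$} on $\cR$ is a finite list of real sequences, indexed by $n\ge1$ and depending on the setting. Each member is one of the rates, or arises from a vector $t_n$ of earlier members (a single member in (O2)--(O4)) as follows.
\begin{itemize}
\item[(O1)] $f_n(t_n)$, where $f_n$ is continuous on the range of $t_n$.
\item[(O2)] $t_{n+1}$ or $t_{n-1}$, with $t_0=0$.
\item[(O3)] $t_1\oplus\dots\oplus t_n$, where $\oplus$ is the sum, the product or the maximum.
\item[(O4)] The constant sequence $\limsup_l t_l$, if this is finite throughout $\cR$.
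\item[(O5)] A coordinate of $y_n=f_n(y_{n-1},t_n)$ with fixed $y_0\in\cY$. Here $\cY$ is a subset of a Euclidean space with $\dim\cY\le w$, and $f_n:\cY\times(\text{range of }t_n)\to\cY$ is continuous.
\item[(O6)] A coordinate of the solution of $y_{n-1}=f_n(y_n,t_n)$, $n\ge1$. Here $\cY$ and $f_n$ are as in (O5), $\cY$ is compact, and the solution must be unique for each setting in $\cR$.
\end{itemize}
The \emph{outcome} of the test is the list of the upper limits of its members in $[-\infty,\infty]$. The test \emph{decides} a property if the outcome determines whether a setting in $\cR$ has that property.
\end{defn}

The functions $f_n$ may depend on $n$ in any way. Tails of convergent series can be formed with (O1), (O3) and (O4). Criterion \eqref{eq:daduna} is a test of dimension $0$.

For a set $U$ of generator matrices, let $\cR(U)$ consist of the settings with $\lambda_n(i)=\mu_n(i)=1$ and $S_n\in U$ for all $n$.

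\begin{theorem}\label{t:main}
\textbf{(a)} For $m\ge2$ there is a test of dimension at most $m-2$ which decides recurrence and ergodicity on the class of all settings.

\textbf{(b)} For $m\ge3$ there is a generator $S_*$ with positive off-diagonal entries such that the following holds for every sufficiently small closed ball $U$ of generators centered at $S_*$. For every test of dimension at most $m-3$ on $\cR(U)$, there are two settings in $\cR(U)$ with the same outcome, of which one is transient and the other is ergodic with exponentially decaying stationary distribution.
\end{theorem}

\begin{remark}
\textbf{(a)} The lower bound carries over to every class containing $\cR(U)$, for instance if simultaneous jumps of level and environment are admitted as in \cite{Dad}. It says nothing about smaller classes, such as convergent rates.

\textbf{(b)} Continuity cannot be weakened to measurability. A Borel isomorphism would turn any recursion into one on $\R$.
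\end{remark}

\subsubsection{Example: Three and four environment states}

For $m=3$, no formula made of finitely many nested sums, products and continuous functions of the rates decides ergodicity. So \eqref{eq:daduna} has no analogue once a single environment state is added. Recursions on a circle suffice in this case.

For $m=4$ these fail too. The excluded operations now include linear recursions $y_n=t_ny_{n-1}+t_n'$ and scalar Riccati recursions on the projective line. They also include tails of convergent continued fractions with positive coefficients, which are instances of (O6) with $\cY\cong[0,\infty]$.

\subsection{Cut equations and a test of dimension $m-2$}\label{s:cut}

For row vectors $x_n=(x_n(i))_i$, define the flow across the cut between levels $n$ and $n+1$ by
\begin{equation}\label{eq:flow}
\phi_n(i)=\lambda_n(i)x_n(i)\quad(i\in B),\qquad
\phi_n(i)=-\mu_{n+1}(i)x_{n+1}(i)\quad(i\in D).
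\end{equation}
The balance equations at level $n\ge1$ read $\phi_n-\phi_{n-1}=x_nS_n$. Let $V_n$ be diagonal with entries $\lambda_n(i)$ on $B$ and $-\mu_n(i)$ on $D$, and let $\Pi_B,\Pi_D$ be the coordinate projections. The equations become
\[
\phi_{n-1}=x_n(V_n-S_n\Pi_B),\qquad \phi_n=x_n(V_n+S_n\Pi_D).
\]
Both matrices are block triangular with strictly diagonally dominant diagonal blocks, hence invertible. With $R_n=(V_n-S_n\Pi_B)^{-1}$ we obtain
\begin{equation}\label{eq:T}
x_n=\phi_{n-1}R_n,\qquad \phi_n=\phi_{n-1}T_n,\qquad T_n=R_n(V_n+S_n\Pi_D)=I+R_nS_n .
\end{equation}
The matrix $T_n$ is invertible. Since $T_n\one=\one$, it preserves $H=\{\phi:\phi\one=0\}$.

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Put $\Phi_n=T_1\cdots T_n$. For a unit vector $\phi\in H$, the direction $y_n$ of $\phi\Phi_n$ satisfies $y_n=y_{n-1}T_n/|y_{n-1}T_n|$. This is a recursion on a sphere of dimension $m-2$, and $|\phi\Phi_n|=\prod_{j\le n}|y_jT_j^{-1}|^{-1}$. Using a basis of $H$, we thus obtain the restriction of $\Phi_n$ to $H$. For a fixed row $e\notin H$ we have $eT_j-e\in H$ and
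\[
e\Phi_n=e+\Big(\sum_{j\le n}(eT_j-e)\Phi_j^{-1}\Big)\Phi_n .
\]
So all entries of $\Phi_n$ are available.

Start the process at level $1$ with the uniform law $\nu$ on $B$, and kill it when it leaves the levels $1,\dots,n$. The mean occupation times $x_1,\dots,x_n$ satisfy \eqref{eq:T} with $\phi_n|_D=0$ and $\phi_0=(\nu,-z_n)$, where $z_n\one$ is the probability of leaving downwards. Hence $z_n(\Phi_n)_{DD}=\nu(\Phi_n)_{BD}$. The block $(\Phi_n)_{DD}$ is invertible, because by \eqref{eq:T} a left null vector would produce a left null vector of the killed generator. Therefore $z_n\one$ and the mean lifetime
\[
t_n=(\nu,-z_n)\sum_{j\le n}\Phi_jT_j^{-1}R_j\one
\]
belong to a test of dimension at most $m-2$. Both sequences are non-decreasing. The process is recurrent if and only if $z_n\one\to1$, and ergodic if and only if in addition $\lim t_n<\infty$.
\end{proof}

\subsection{A critical environment}\label{s:crit}

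Until the end of Section \ref{s:lower}, let $k=m-1\ge2$ and let all birth and death rates equal $1$. Then $V$ is constant, and $R$ and $T$ are functions of the generator $S$. Given a basis of $H$, we write $M(S)$ for the $k\times k$ matrix of $\phi\mapsto\phi T(S)$, acting on coordinate columns. Let $H_+$ be the cone of all $\phi\in H$ with $\phi\ge0$ on $B$ and $\phi\le0$ on $D$.

\begin{lemma}\label{l:base}
There are a generator $S_*$ with positive off-diagonal entries, a basis of $H$ and an index $p$ with the following properties.
\begin{itemize}
\item[(i)] $M(S_*)=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ with $\theta_1>\dots>\theta_k>0$ and $\theta_p=1$. The ratios $\theta_i/\theta_j$, $i\ne j$, are pairwise distinct.
\item[(ii)] Every entry of $M$ has a non-zero differential at $S_*$.
\item[(iii)] For $i\neq p$, the $i$th basis vector is not in $H_+\cup(-H_+)$.
\end{itemize}
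\end{lemma}

\begin{proof}
(i) Choose $b\in B$ and $d\in D$, and assign distinct primes $\ell_i$ to the other states. Consider the generator with rate $1$ from $b$ to $d$ and from $d$ to $b$, rate $\ell_i-1$ from $i$ to $b$, and no other transitions. Its matrix $T$ is block triangular. The block $\{b,d\}$ has the double eigenvalue $1$, and state $i$ contributes $1/\ell_i$ if $i\in B$ and $\ell_i$ if $i\in D$. On $H$ one eigenvalue $1$ is removed. The remaining eigenvalues are positive, simple, and have distinct ratios, and these three properties are stable under perturbation.

Add a small positive number to all off-diagonal rates. By the intermediate value theorem, a small adjustment of the rate from $b$ to $d$ then makes the stationary law $\pi$ satisfy $\pi(B)=\pi(D)$. Call the result $S_*$ and take an eigenbasis. The vector $\pi V\in H$ has eigenvalue $1$.

(ii) An entry of $M(S)$ has the form $\phi T(S)u$ with $\phi\ne0$ and $u\notin\R\one$. Its derivative in direction $\dot S$ is $\phi R\dot S\Psi u$, where $\Psi=I+\Pi_BRS_*$. We have $\Psi\one=\one$ and $\det\Psi=\det(I+RS_*\Pi_B)=\det(RV)\ne0$. So $\Psi u\notin\R\one$, and the derivative is non-zero for some $\dot S$ with $\dot S\one=0$.

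(iii) An eigenvector $\phi\in H_+$ with eigenvalue $\theta$ gives a non-negative invariant measure $x_n=\theta^{n-1}\phi R$ of the process on $\Z\times\{1,\dots,m\}$ with $S_n\equiv S_*$. That process has zero mean drift and is therefore recurrent. Hence its invariant measure $x_n\equiv\pi$ is unique up to a factor, and $\theta=1$.
\end{proof}

Let $U$ be a small closed ball around $S_*$. A \emph{word} is an element $W=(a_1,\dots,a_L)$ of $U^L$, and we put $M(W)=M(a_L)\cdots M(a_1)$. Part (a) of the next lemma is a standard form of the roughness of exponential dichotomies, cf.\ \cite{Cop}.

\begin{lemma}\label{l:frames}
Let $U$ be small enough.

\textbf{(a)} For $a\in U^{\Z}$ there are matrices $E_n(a)$ and diagonal matrices $\Delta_n(a)$ with
\begin{equation}\label{eq:frames}
M(a_n)E_{n-1}=E_n\Delta_n .
\end{equation}
They are continuous in the product topology, commute with shifts of $a$, and tend uniformly to $I$ and $\Theta$ as $U$ shrinks. For some $\rho<1$, altering $a$ at distance at least $\ell$ from $n$ changes $E_n$ and $\Delta_n$ by $O(\rho^\ell)$.

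\textbf{(b)} $E_n(a')^{-1}E_n(a)$ is upper triangular if $a=a'$ on $(-\infty,n]$, and lower triangular if $a=a'$ on $(n,\infty)$.

\textbf{(c)} Put $\chi_l=\log(\Delta_l)_{pp}$. Suppose that $a$ and $a'$ differ only on $(n,n+L]$, where they carry the words $W$ and $W'$. If $X=M(W)^{-1}M(W')-I$ is small, then
\[
\sum_{l\in\Z}\big(\chi_l(a')-\chi_l(a)\big)=\big(E_n(a)^{-1}XE_n(a)\big)_{pp}+O(|X|^2).
\]
\end{lemma}

\begin{proof}
(a) Write $M(a_n)=\Theta+A_n$ and seek $E_n=I+Y_n$, where $Y_n$ has zero diagonal. Then \eqref{eq:frames} is equivalent to $\Delta_n=\Theta+\operatorname{diag}(A_nE_{n-1})$ together with
\[
Y_n\Theta-\Theta Y_{n-1}=A_nE_{n-1}-E_n\operatorname{diag}(A_nE_{n-1}).
\]
Since the $\theta_i$ are positive and distinct, the operator on the left is inverted on bounded off-diagonal sequences by convolution with a kernel of size $O(\rho^{2|n|})$, for some $\rho<1$. On the unit ball, the right side has size and Lipschitz constant $O(\sup|A_n|)$. We obtain a contraction, both for the supremum norm and for each norm $\sup_l\rho^{|l-n|}|Y_l|$. Its fixed point has the stated properties.

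(b) The bounded sequence $\Lambda_l=E_l(a')^{-1}E_l(a)$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda_l=\Delta_l(a')\Lambda_{l-1}\Delta_l(a)^{-1}\qquad\text{whenever }a_l=a_l'.
\end{equation}
This uniformly contracts the entries below the diagonal and uniformly expands those above it. Boundedness gives both claims.

(c) Let $\Delta,\Delta'$ be the products of $\Delta_l(a),\Delta_l(a')$ over $(n,n+L]$. By \eqref{eq:frames},
\[
I+E_n(a)^{-1}XE_n(a)=(\Delta^{-1}\Lambda_{n+L}^{-1}\Delta')\,\Lambda_n ,
\]
and by (b) this is a lower times an upper triangular matrix. Since $\Lambda_l\to I$ as $l\to\pm\infty$, \eqref{eq:Lambda} shows that the product of their $p$th diagonal entries is $\exp\sum_l(\chi_l(a')-\chi_l(a))$. This product is also the ratio of the leading principal minors of orders $p$ and $p-1$ of the left side. Expand this ratio to first order.
\end{proof}

\begin{lemma}\label{l:growth}
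Let $U$ be small enough, let $a\in U^\Z$, and put $S_n=a_n$ for $n\ge0$. If $\limsup\frac1n\sum_{l=1}^n\chi_l<0$, the process is ergodic with exponentially decaying stationary distribution. If $\liminf\frac1n\sum_{l=1}^n\chi_l>0$, it is transient.
\end{lemma}

\begin{proof}
The rates are bounded above and below, so the ratios of an invariant measure at neighboring states are bounded. A limit of suitably scaled stationary measures of finite truncations is therefore a positive invariant measure $x$. Its flows are non-zero and lie in $H_+$ by the cut equations. In coordinates, $\phi_n=E_n\Delta_n\cdots\Delta_1E_0^{-1}\phi_0$. If $i$ is the index of the first non-zero coordinate of $E_0^{-1}\phi_0$, then $\phi_n$ is asymptotically parallel to the $i$th column of $E_n$. For small $U$, Lemma \ref{l:base}(iii) forces $i=p$. Hence all entries of $x_n$ are of exact order $\exp\sum_{l=1}^n\chi_l$. As the rates are bounded, the first claim follows.

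In the second case suppose that the process is recurrent. Fix $b\in B$, and let $e_n$ be the probability that from $(n,b)$ it reaches $(0,b)$ before returning. The excursion formula for the invariant measure gives $e_n=O(1/x_n(b))$, so $\sum e_n<\infty$. From $(n,b)$ the next jump leads to $(n+1,b)$ with probability at least some $c>0$. So the probability of reaching $(0,b)$ before $(n+1,b)$ is at most $e_n/c$, and the probability of ever reaching it is at most $\sum_{l\ge n}e_l/c$. This is less than $1$ for large $n$, a contradiction.
\end{proof}

Let $q=k(k-1)/2$. Enumerate the matrix positions $(i,j)$ with $i>j$ as $\alpha_1,\dots,\alpha_q$, in increasing order of $\theta_j/\theta_i$. For $\alpha_h=(i,j)$ put $\gamma_h(\Delta)=\Delta_{jj}/\Delta_{ii}$, and put $\gamma_0=1$. By Lemma \ref{l:base}(i) there are constants $\kappa>1$ and $\tau_1,\dots,\tau_q$ such that, for small $U$ and all $a$ and $n$,
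\begin{equation}\label{eq:gap}
\kappa\,\gamma_{h-1}(\Delta_n)\le\tau_h\le\gamma_h(\Delta_n)/\kappa,\qquad h=1,\dots,q.
\end{equation}
From now on $U$ is any fixed ball for which Lemmas \ref{l:frames} and \ref{l:growth} and \eqref{eq:gap} hold.

\subsection{Blocks of environment rates}\label{s:blocks}

A \emph{block} of length $L$ is a non-empty compact connected set $C\subset U^L$. The blocks of length $L$ form a compact space in the Hausdorff metric \cite{Nad}. We write $CC'$ for the block of all concatenations $WW'$ with $W\in C$ and $W'\in C'$.

Let $\sigma(W)=\sum_{l=1}^L\chi_l$, computed after extending $W$ by $S_*$ on both sides. By Lemma \ref{l:frames}(a) there is a constant $K$ such that $\sum|\chi_l(a)-\chi_l(a')|\le K$, the sum being taken over any bounded or unbounded interval on which $a=a'$. Hence
\begin{equation}\label{eq:add}
\Big|\sigma(W_1\cdots W_N)-\sum_j\sigma(W_j)\Big|\le NK .
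\end{equation}
A block is \emph{balanced} if it contains words $W^+$ and $W^-$ with $\pm\sigma(W^\pm)\ge K+1$.

Let $\cP_s$ be the space of homogeneous real polynomials of degree $s$ on $k\times k$ matrices, with some Euclidean norm. The quantity
\[
r_s(C)=\min_{P\in\cP_s,\,|P|=1}\ \max_{W\in C}|P(M(W))|
\]
is continuous in $C$. We call $C$ \emph{$s$-dense} if $r_s(C)>0$. This property passes to smaller $s$ and survives concatenation with any block on either side. \emph{Dense} means $k$-dense. A \emph{dense family} is a compact set of dense blocks of equal length, and the family is balanced if all its members are.

The matrices of positive determinant modulo scalars form the connected group $G=PSL_k(\R)$, which is simple as an abstract group. Its Lie algebra $\fg$ consists of the traceless matrices. Through $(gP)(A)=P(g^{-1}A)$, the group acts smoothly on the subspaces of $\cP_s$. We identify subspaces with their orthogonal projections, so that they are points of a Euclidean space.

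Let $\cX_s$ be the compact set of non-zero subspaces of $\{P\in\cP_s:P(I)=0\}$. No $\xi\in\cX_s$ is fixed by $G$, since its elements would then vanish on an open set. So the stabilizer of $\xi$ has a Lie algebra $\fh_\xi\ne\fg$. We say that $C$ \emph{moves $\xi$ by $\eps$} if $\{M(W)\xi:W\in C\}$ has diameter at least $\eps$.

\begin{lemma}\label{l:move}
Let $\cK$ be a dense family, or let $\cK=\{U^{k^2}\}$. For each $s$ there is $\eps>0$ such that every $C\in\cK$ moves every $\xi\in\cX_s$ by $\eps$.
\end{lemma}

\begin{proof}
By compactness it suffices to exclude that $M(W)\xi$ is constant on $C$. Suppose that it is. For $g_0\in M(C)$, the set $g_0^{-1}M(C)$ then lies in the stabilizer of $\xi$.

Let $C$ be dense. If $\fh_\xi=0$, the connected set $M(C)$ consists of multiples of $g_0$, contradicting density. Otherwise choose $0\ne X\in\fh_\xi$ and a linear form $\zeta\ne0$ on $\fg$ which vanishes on $\fh_\xi$. The polynomial $\zeta(g_0^{-1}AX\adj(A)g_0)$ in $A$ has degree $k$ and vanishes on $M(C)$. It is non-zero because the conjugates of $X$ span $\fg$. This again contradicts density.

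Let $C=U^{k^2}$ and $g_0=\Theta^{k^2}$. By Lemma \ref{l:base}(ii), some directional derivative $\dot M$ at $S_*$ has no zero entry. Differentiating in the $n$th letter gives $\Theta^{-n}\dot M\Theta^{n-1}\in\fh_\xi+\R I$ for $1\le n\le k^2$. As the ratios $\theta_i/\theta_j$ are distinct, Vandermonde's determinant shows that all off-diagonal matrix units lie in $\fh_\xi$. They generate $\fg$, a contradiction.
\end{proof}

Conversely, a dense block can be assembled from blocks of which each moves just one prescribed point.

\begin{lemma}\label{l:concat}
Let $J=\dim\cP_s$, and suppose that every $\xi\in\cX_s$ is moved by $\eps$ by some block of length $L$. There are $\eps'>0$ and a rule for choosing $\xi_j\in\cX_s$ as a function of $C_1,\dots,C_{j-1}$ with the following property. If each block $C_j\subset U^L$ moves $\xi_j$ by $\eps$, then $r_s(C_1\cdots C_J)\ge\eps'$.
\end{lemma}

\begin{proof}
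Let $\mathcal I(C)\subset\cP_s$ consist of the polynomials which vanish on $M(C)$. Then $\mathcal I(CC')=\bigcap_{W'\in C'}M(W')\mathcal I(C)$. If $\mathcal I(C)\ne0$ and $g_0\in M(C)$, then $\xi=\{P(\,\cdot\,g_0):P\in\mathcal I(C)\}$ belongs to $\cX_s$. Right translation commutes with the action of $G$. So $\dim\mathcal I(CC')<\dim\mathcal I(C)$ whenever $C'$ moves this $\xi$.

Define functions $v_j$ on the blocks of length $jL$ by
\[
v_J=r_s,\qquad v_{j-1}(C)=\sup_{\xi\in\cX_s}\ \min\{v_j(CC'):C'\text{ moves }\xi\text{ by }\eps\}.
\]
The minima are over compact sets, and all $v_j$ are uniformly continuous. Backward induction shows that $v_j(C)>0$ if $\dim\mathcal I(C)\le J-j$. In particular the value $v_0$ at the empty word is positive. Always choose a point which attains half of the supremum, and take $\eps'=2^{-J}v_0$.
\end{proof}

By these two lemmas, the concatenations of $\dim\cP_s$ members of a dense family form a compact family of $s$-dense blocks. Passing to this family will be called \emph{regrouping}.

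The lemmas also show that $U^L$ is dense for large $L$. It is balanced for large $L$ as well. Indeed, for a constant sequence $a_n\equiv S$ the number $e^{\chi_n}$ is the $p$th eigenvalue of $M(S)$, and by Lemma \ref{l:base}(ii) this takes values on both sides of $1$.

Next we show that dense blocks can put $E_n$ in general position.

\begin{lemma}\label{l:steer}
Let $\mathcal Q$ be a compact set of non-zero polynomials of bounded degree on $k\times k$ matrices. Assume that each is a sum of squares of polynomials which are homogeneous in every column. If $s$ is large enough, then for every compact family $\cK$ of $s$-dense blocks of length $L$ there is $c>0$ with the following property. Given $Q\in\mathcal Q$, $a\in U^\Z$, $n\in\Z$ and $C,C'\in\cK$, one can overwrite $a$ by a word of $C$ on $(n-L,n]$ and by a word of $C'$ on $(n+L,n+2L]$ so that $Q(E_n)\ge c$.
\end{lemma}

\begin{proof}
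By shift invariance and compactness it suffices to achieve $P(E_n)\ne0$ for one non-zero polynomial $P$ whose square occurs in $Q$. Let $a'$ result from inserting $W\in C$ and $W'\in C'$. Put $E=E_n(a')$ and
\[
A=M(W)E_{n-L}(a),\qquad A'=E_{n+2L}(a)^{-1}M(W')M(a_{n+1},\dots,a_{n+L}).
\]
By \eqref{eq:frames} and Lemma \ref{l:frames}(b), $E^{-1}A$ is upper triangular and $A'E$ is lower triangular. So the leading principal minors of $A'A$ are non-zero. Moreover, the $j$th column of $E$ is a combination of the first $j$ columns of $A$ which is annihilated by the first $j-1$ rows of $A'$.

By Cramer's rule, this column is a non-zero multiple of the formal $j\times j$ determinant $u_j(A,A')$ whose first $j-1$ rows come from the upper left corner of $A'A$ and whose last row lists the first $j$ columns of $A$. The polynomial $P(u_1,\dots,u_k)$ is homogeneous of bounded degree in $A$ and in $A'$. It is non-zero, because at $A'=A^{-1}$ it equals $P(A)$. For large $s$, applying $s$-density first to $W$ and then to $W'$ gives words for which it does not vanish.
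\end{proof}

\begin{lemma}\label{l:gain}
For every dense family there is $N$ such that every concatenation of $N$ members contains two words whose values of $\sigma$ differ by at least $6K+2$.
\end{lemma}

\begin{proof}
The polynomials $E\mapsto(\adj(E)XE)_{pp}^2$ with $|X|=1$ are non-zero. Regroup so that Lemma \ref{l:steer} applies to them, and let $L$ be the new length. By connectedness and compactness, for small $\eps$ every block contains words $W,W'$ for which $X=M(W)^{-1}M(W')-I$ has norm $\eps$.

Let $\ell$ be a large multiple of $L$. Choose such a pair $W_j,W_j'$, with matrix $X_j$, in the block on $(j\ell,j\ell+L]$ for $j=1,\dots,2j_0$. Insert all $W_j$, choose arbitrary words in the other blocks, and extend by $S_*$. Apply Lemma \ref{l:steer} at each time $j\ell$ to get $|(E_{j\ell}^{-1}X_jE_{j\ell})_{pp}|\ge c\eps$, where $c$ does not depend on $\eps$, $\ell$ or $j_0$. For large $\ell$, this entry keeps its sign and at least half of its size under all changes near the other sites, by Lemma \ref{l:frames}(a).

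At least $j_0$ sites have the same sign. Replace $W_j$ by $W_j'$ at these sites, one after the other. For small $\eps$, Lemma \ref{l:frames}(c) shows that $\sigma$ changes by at least $j_0c\eps/4-2K$. Take $j_0$ large.
\end{proof}

\subsection{Level sets of sums and recursions}\label{s:level}

We now show that one operation of a test can be held constant on a block which still moves a prescribed point. The amount of movement must not depend on the operation.

We use Lebesgue's covering theorem \cite{HW}: if a $q$-dimensional box is covered by finitely many closed sets and no point lies in more than $q$ of them, then one of the sets meets two opposite faces. The following variant is obtained from it by a standard argument.

\begin{lemma}\label{l:cross}
Let $C_1,\dots,C_N$ be blocks with marked words $W_j,W_j'\in C_j$. Let $F$ be a continuous map from $C_1\times\dots\times C_N$ into a subset of a Euclidean space of dimension less than $N$. Then $F$ is constant on a compact connected set whose projection to some factor $C_h$ contains both $W_h$ and $W_h'$.
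\end{lemma}

\begin{proof}
Given $\eta>0$, cover the image by finitely many relatively open sets of diameter less than $\eta$, with no point in more than $N$ of them. Call their preimages colors. Choose $\eta'<\eta$ so that every $\eta'$-ball in the maximum metric lies in a color. Join $W_j$ to $W_j'$ by a finite chain in $C_j$ with steps shorter than $\eta'$. Give each point of the product of these chains a color which contains its $\eta'$-ball.

Represent these points by the closed unit cubes of a box in $\R^N$. The colors of cubes with a common point intersect, so there are at most $N$ of them. By Lebesgue's theorem, a connected union of cubes of one color joins two opposite faces. This gives an $\eta$-chain whose $h$th coordinate runs from $W_h$ to $W_h'$ and on which $F$ varies by less than $\eta$. Take a Hausdorff limit as $\eta\to0$, along a subsequence with constant $h$.
\end{proof}

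\begin{prop}\label{p:sum}
For every dense family $\cK$ there are $N$ and $\eps>0$ with the following property. Let $C_1,\dots,C_N\in\cK$ and $\xi\in\cX_k$. Let $F=f_1\oplus\dots\oplus f_N$, with $\oplus$ as in (O3) and continuous $f_j:C_j\to\R$. Then $F$ is constant on a block $C\subset C_1\cdots C_N$ which moves $\xi$ by $\eps$.
\end{prop}

\begin{proof}
After regrouping, the blocks are $s$-dense for $s=k^2\dim\cP_k$, and we use three of them. In $C_1$ and in $C_3$, mark two words whose images of $\xi$ are at least $\eps_0$ apart, with $\eps_0$ from Lemma \ref{l:move}. By Lemma \ref{l:cross}, $f_1\oplus f_3$ is constant on a compact connected set $A\subset C_1\times C_3$ with points $(W_1,W_3)$ and $(W_1',W_3')$, where either $W_1,W_1'$ or $W_3,W_3'$ is the marked pair. Since $\oplus$ is commutative and associative, $F$ is constant on the block obtained from $A$ by inserting any fixed middle word $W\in C_2$.

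We claim that $M(W_1WW_3)\xi\ne M(W_1'WW_3')\xi$ for some $W\in C_2$. Put $\xi_1=M(W_1)\xi$, $\xi_1'=M(W_1')\xi$ and $h=M(W_3')^{-1}M(W_3)$. If the claim fails, then $hg\xi_1=g\xi_1'$ for all $g\in M(C_2)$. Using $\adj g$ in place of $g^{-1}$, this equality of subspaces is the vanishing of minors which are homogeneous in $g$ of degree at most $s$. So it holds for all $g\in G$.

Thus every conjugate of $h$ maps $\xi_1$ to $\xi_1'$. The elements $h_1^{-1}h_2$, with $h_1$ and $h_2$ conjugate to $h$, generate a normal subgroup which fixes $\xi_1$. As $G$ is simple and does not fix $\xi_1$, this subgroup is trivial. Hence $h$ is central, so $h=1$ in $G$ and $\xi_1=\xi_1'$. Then neither pair can be the marked one, which proves the claim.

The admissible data $(\xi,C_2,W_1,W_1',W_3,W_3')$ lie in a compact set on which this argument applies. So the largest distance attainable with $W\in C_2$ has a positive lower bound.
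\end{proof}

For a general recursion the level sets depend on the middle word, and a different argument is needed. Let $\fn$ be the $q$-dimensional space of strictly lower triangular matrices. For $\xi\in\cX_k$ and invertible $E$, put
\[
\Gamma_{\xi,E}(Y)=\frac{d}{dt}\Big|_{t=0}Ee^{tY}E^{-1}\xi,\qquad Y\in\fg .
\]
Let $Q_\xi(E)$ be the sum of the squares of the minors of order $k-1$ of $\det(E)\,\Gamma_{\xi,E}|_{\fn}$, with the matrix units as basis of $\fn$. These minors are polynomials in $E$ which are homogeneous in every column and depend continuously on $\xi$.

\begin{lemma}\label{l:lie}
For every $\xi\in\cX_k$, the polynomial $Q_\xi$ is non-zero.
\end{lemma}

\begin{proof}
We complexify. It suffices to find a conjugate of $\fh_\xi$ whose intersection with $\fn$ has codimension at least $k-1$ in $\fn$. This is an open condition in the Grassmannian, so a limit of conjugates will do.

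Borel's fixed point theorem \cite{Bor} says that a connected solvable algebraic group acting on a non-empty complex projective variety has a fixed point. Hence some limit $\fh$ of conjugates of $\fh_\xi$ is normalized by the upper triangular subalgebra $\mathfrak b$. This $\fh$ is a proper subalgebra, and $\fh+\mathfrak b$ is a subalgebra. If $\fh+\mathfrak b=\fg$, then $\fh$ is a non-zero proper ideal, which is impossible. So $\fh+\mathfrak b$ is a proper subalgebra containing $\mathfrak b$. Such an algebra is block upper triangular, so its elements vanish on a lower left corner with $j(k-j)\ge k-1$ entries.
\end{proof}

\begin{prop}\label{p:rec}
For every dense family $\cK$ there are $N$ and $\eps'>0$ with the following property. Let $C_1,\dots,C_N\in\cK$ and $\xi\in\cX_k$. Let $F:C_1\cdots C_N\to\cY$ be continuous, where $\cY$ is a subset of a Euclidean space with $\dim\cY\le k-2$. Then $F$ is constant on a block $C\subset C_1\cdots C_N$ which moves $\xi$ by $\eps'$.
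\end{prop}

\begin{proof}
We vary $q$ distant blocks, on scales chosen so that the $h$th of them controls the entry $\alpha_h$ of the total perturbation.

For traceless $X$ with $|X|=1$, the polynomial $E\mapsto(\adj(E)XE)_{\alpha_h}^2$ is non-zero, because $X$ is not scalar. Regroup so that Lemma \ref{l:steer} applies to these polynomials and to all $Q_\xi$, and let $L$ be the new length. Let $\ell$ be a large multiple of $L$, put $n_j=j\ell$, and use the blocks which cover $(0,n_{q+1}]$. For small $\eps>0$ put
\[
\eps_j=\eps\,(\tau_1\cdots\tau_j)^{-\ell}\le\eps,\qquad j=0,\dots,q .
\]
The positive constants $c_1,c_2,\dots$ below do not depend on $\ell$, $\eps$, $\xi$, $F$ or the chosen blocks.

\emph{Step 1: The varying blocks.} For $1\le j\le q$ choose a word $W_j$ in the block on $(n_j,n_j+L]$. Define $X_j(W)\in\fg$ near $0$ by the equation $M(W)=M(W_j)e^{X_j(W)}$ in $G$. For small $\eps$, the words with $|X_j(W)|<\eps_j$ form a proper open subset of the block, by Lemma \ref{l:move}. In a compact connected metric space, every component of the closure of a proper open subset meets the boundary of that subset \cite{Nad}. So there is a sub-block $\tilde C_j\ni W_j$ on which $|X_j|\le\eps_j$, with equality at some word $W_j'$.

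\emph{Step 2: The other blocks.} Insert $W_1,\dots,W_q$, choose arbitrary words in the other blocks, and extend to an element of $U^\Z$. Apply Lemma \ref{l:steer} successively at $n_0,\dots,n_q$. At $n_0=0$ we use any member of the family on $(-L,0]$; this interval only enters the definition of $E_n$ and $\Delta_n$. Later applications change $E_{n_j}$ by $O(\rho^{\ell-L})$. For large $\ell$ we obtain a sequence $a$ with
\begin{equation}\label{eq:general}
Q_\xi(E_0)\ge c_1,\qquad
\big|\big(E_{n_j}^{-1}X_j(W_j')E_{n_j}\big)_{\alpha_j}\big|\ge c_1\eps_j\quad(1\le j\le q).
\end{equation}
From now on $E_n$ and $\Delta_n$ refer to this $a$. Let $W^0$ be its restriction to $(0,n_{q+1}]$. Let $\tilde C\cong\tilde C_1\times\dots\times\tilde C_q$ be the block obtained from $W^0$ by letting each $W_j$ vary in $\tilde C_j$. By \eqref{eq:frames}, for $W\in\tilde C$ we have in $G$
\begin{equation}\label{eq:prod}
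M(W)=M(W^0)\,E_0e^{Y_q}\cdots e^{Y_1}E_0^{-1},\qquad
Y_j=\Delta_{(j)}^{-1}E_{n_j}^{-1}X_jE_{n_j}\Delta_{(j)},
\end{equation}
where $\Delta_{(j)}=\Delta_1\cdots\Delta_{n_j}$. Put $Y=\sum_jY_j$, a continuous function on $\tilde C$, and let $Y^-\in\fn$ be its strictly lower triangular part.

\emph{Step 3: Separation of scales.} The conjugation by $\Delta_{(j)}$ in \eqref{eq:prod} does not enlarge entries on or above the diagonal. Hence
\begin{equation}\label{eq:upper}
|Y-Y^-|\le c_2\eps .
\end{equation}
Put $\omega_{hj}=\eps_j\gamma_h(\Delta_{(j)})$, so that $\omega_{h0}=\eps$. Then $|(Y_j)_{\alpha_h}|\le c_2\omega_{hj}$. By \eqref{eq:gap}, the ratio $\omega_{hj}/\omega_{h,j-1}$ is at least $\kappa^\ell$ for $j\le h$ and at most $\kappa^{-\ell}$ for $j>h$. Therefore
\[
\omega_{hh}\ge\kappa^\ell\eps,\qquad \omega_{hj}\le\kappa^{-\ell}\omega_{hh}\quad(j\ne h).
\]
Suppose that $W,W'\in\tilde C$ have $h$th components $W_h$ and $W_h'$. By \eqref{eq:general}, the entry $\alpha_h$ of $Y(W)-Y(W')$ has modulus at least $(c_1-2qc_2\kappa^{-\ell})\omega_{hh}$. So for large $\ell$
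\begin{equation}\label{eq:lower}
|Y^-(W)-Y^-(W')|\ge\tfrac12c_1\kappa^\ell\eps .
\end{equation}

\emph{Step 4: The level set.} The map $\Gamma=\Gamma_{\xi,E_0}$ is uniformly bounded. By \eqref{eq:general}, the $(k-1)$th singular value of $\Gamma|_\fn$ is therefore at least $c_3$. So there is a linear map $\psi:\fn\to\R^{q-k+1}$ with $|\Gamma A|\ge c_3|A|$ for all $A\in\ker\psi$. The map $(F,\psi(Y^-))$ sends $\tilde C$ into a set of dimension at most
\[
(k-2)+(q-k+1)=q-1 .
\]
By Lemma \ref{l:cross}, it is constant on a block $C\subset\tilde C$ which contains words $W,W'$ as in Step 3. Then $Y^-(W)-Y^-(W')\in\ker\psi$, and \eqref{eq:upper} and \eqref{eq:lower} give
\[
|\Gamma(Y(W)-Y(W'))|\ge\big(\tfrac12c_1c_3\kappa^\ell-c_4\big)\eps\ge2\eps
\]
for large $\ell$. Fix such an $\ell$. Then all $Y_j$ are $O(\eps)$, and uniformly
\[
E_0e^{Y_q}\cdots e^{Y_1}E_0^{-1}\xi=\xi+\Gamma Y+O(\eps^2).
\]
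Fix $\eps$ so small that the values of the left side at $W$ and $W'$ are at least $\eps$ apart. Since $M(W^0)$ lies in a fixed compact subset of $G$, \eqref{eq:prod} shows that $C$ moves $\xi$ by a uniform $\eps'>0$.
\end{proof}

\subsection{Lower bound for the one-sided process}\label{s:lower}

\begin{prop}\label{p:refine}
Let $\cK$ be a balanced dense family. Consider one of the following types of functions on concatenations of blocks $C_1,\dots,C_N$, where $\dim\cY\le k-2$:
\begin{itemize}
\item[(i)] $f_1\oplus\dots\oplus f_N$, with continuous $f_j:C_j\to\R$;
\item[(ii)] the result of applying continuous maps $f_j:\cY\times C_j\to\cY$ to a given point of $\cY$, in the order $j=1,\dots,N$;
\item[(iii)] the same in the order $j=N,\dots,1$.
\end{itemize}
There are $N$ and a balanced dense family $\cK'$, depending only on $\cK$ and the type, with the following property. For all $C_1,\dots,C_N\in\cK$, every function of this type is constant on some $C'\in\cK'$ with $C'\subset C_1\cdots C_N$. Moreover, the projections of $C'$ to $C_1$ and $C_N$ are single words.
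\end{prop}

\begin{proof}
For (i) and (ii) we proceed from left to right. Fix a word in $C_1$. Divide the subsequent blocks into windows of the length required by Proposition \ref{p:sum} or \ref{p:rec}. In each window choose a sub-block which moves the point prescribed by Lemma \ref{l:concat} with $s=k$. In case (i) we choose it so that the contribution of the window is constant. In case (ii) we choose it so that the state at the end of the window is constant. This is possible because the state at the beginning of the window has already been made constant.

After $\dim\cP_k$ windows we have a block with $r_k\ge\eps'$, and such blocks form a dense family. Repeat the construction as often as Lemma \ref{l:gain} requires for this family. Together with the initial word we obtain a block $C''$ of fixed length. By the proof of Lemma \ref{l:gain} the difference there can be made as large as we like, so by \eqref{eq:add} we may assume that $C''$ contains words with $\sigma(W^+)-\sigma(W^-)\ge6K+2$.

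Let the integer $N'\ge1$ bound $|\sigma|$ on words of this length. The next $N'$ blocks are balanced. By \eqref{eq:add} and connectedness, $\sigma$ takes all values in $[-N',N']$ on their concatenation. Choose a word $W$ there with $\sigma(W)=-\frac12(\sigma(W^+)+\sigma(W^-))$, and put $C'=C''\{W\}$. Then
\[
\pm\sigma(W^\pm W)\ge(3K+1)-2K=K+1,
\]
so $C'$ is balanced. The given function is constant on $C'$, and by compactness $r_k(C')$ has a uniform positive lower bound. Let $\cK'$ consist of all balanced blocks of this length which satisfy this bound.

For (iii), reverse all words and transpose all matrices. Equation \eqref{eq:frames} becomes $M(a_n)^\top E_n^{-\top}=E_{n-1}^{-\top}\Delta_n$. So Lemma \ref{l:frames} and \eqref{eq:gap} hold for the reversed system with the same diagonal matrices, and being balanced or dense keeps its meaning. Apply (ii) to that system.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
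Fix $S_0=S_*$, and let a test of dimension at most $m-3=k-2$ be given. A \emph{scheme} is a set $C_1C_2\cdots$ of sequences $(S_n)_{n\ge1}$, with all $C_j$ taken from one balanced dense family. We start with $C_j=U^L$ for large $L$. Applying Proposition \ref{p:refine} to consecutive groups of $N$ blocks turns a scheme into a smaller one, which we call a refinement.

Call a member $t$ of the test \emph{local} on a scheme if each $t_n$ is there a continuous function of the word in the block containing $n$. The rates are local, and refinement preserves locality. We go through the test and make each member local.
\begin{itemize}
\item[(O1)] No refinement is needed.
\item[(O2)] Any refinement works, since the first and last old block of each group are fixed.
\item[(O3)] By type (i), we make the total of $t_n$ over each new block constant.
\item[(O4)] By type (i), we make the maximum of $t_n$ over each new block constant. Then $\limsup t_n$ is constant on the scheme.
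\item[(O5)] By type (ii), applied to one group after the other, we make $y_n$ constant at the ends of all new blocks.
\item[(O6)] Start from any point of $\cY$ at the end of the $h$th group, and apply type (iii) to the groups $h,h-1,\dots,1$. We obtain blocks $C_j'\in\cK'$ and points $\bar y_j\in\cY$ such that every word of $C_j'$ carries $\bar y_j$ to $\bar y_{j-1}$. Since $\cK'$ and $\cY$ are compact, all these converge along a subsequence as $h\to\infty$, and by continuity the limits have the same property. On the limiting scheme the recursion has a local solution. By uniqueness, this is the solution used by the test.
\end{itemize}
Finally, refine once more for each member, as in (O4). On the resulting scheme the outcome of the test is constant.

Let $L$ be the length of its blocks. Choosing the word $W^+$ in every block gives $\sum_{l=1}^{jL}\chi_l\ge j$ for all $j$, by the definition of $K$. Choosing $W^-$ in every block gives $\sum_{l=1}^{jL}\chi_l\le-j$. By Lemma \ref{l:growth}, the first setting is transient and the second is ergodic with exponentially decaying stationary distribution.
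\end{proof}

\subsection{Regularity tests for the one-sided process}\label{s:reg}

For $m=2$, Proposition 2.4 of \cite{Dad} gives series conditions for explosion and for regularity. For larger $m$, no conditions of this kind can be necessary and sufficient.

\begin{cor}
For $m\ge3$, no test of dimension at most $m-3$ decides regularity on the class of all settings.
\end{cor}

\begin{proof}
Given a setting in $\cR(U)$, multiply all rates out of level $n$ by $e^{n^2}$. By (O1), a test applied to the new rates is a test on $\cR(U)$. Take the two settings from Theorem \ref{t:main}(b). Their jump chains are unchanged by the scaling, so the recurrent one is regular.

In the transient one, a fixed state at level $0$ is reached from any state at level $n$ with probability at least $c^{n+2}$, for some $c>0$. The mean number of visits to the fixed state is finite, so the mean number of visits to states at level $n$ is $O(c^{-n})$. The mean lifetime is therefore $O(\sum_nc^{-n}e^{-n^2})<\infty$, and the process explodes.
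\end{proof}

\section{Two-sided process with $m$ environment states}\label{s:two}

Now let the level range over $\Z$, with deaths possible at every level. In Definition \ref{d:test} we admit the rates at level $n$ and those at level $-n$ as $n$th terms of the initial sequences.

\begin{theorem}
For the two-sided process with $m\ge2$, the least dimension of a test which decides ergodicity on the class of all settings is $m-2$. The same holds for recurrence.
\end{theorem}

\begin{proof}
The process is recurrent if and only if its excursions from level $0$ to both sides return almost surely. It is ergodic if and only if in addition they have finite mean duration. Apply the test of Section \ref{s:cut} to each half-line, with the roles of $B$ and $D$ exchanged on the negative one.

For the lower bound let $m\ge3$. On the levels $n\le0$ take unit birth and death rates and a fixed generator whose stationary law satisfies $\pi(B)>\pi(D)$. The mean drift there is positive, so excursions below $0$ have finite mean duration. A two-sided test then restricts to a test on $\cR(U)$. The two settings of Theorem \ref{t:main}(b) give an ergodic and a transient two-sided process with the same outcome.
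\end{proof}

\subsection{Example: Telegraph process}

With unit birth and death rates, the two-sided process is a discrete telegraph process. It moves at constant mean speed, and its direction is set by an internal state with $m$ values. For $m=2$, Daduna \cite[Section 3.1.1]{Dad} constructs stabilizing switching rates by applying a ratio test to an explicit series. The processes in the proof above all have unit speed. So for $m\ge3$ the stabilizing switching rates cannot be characterized by finitely many series whose terms are built from the rates by (O1)--(O4). Any characterization within Definition \ref{d:test} contains a recursion of dimension at least $m-2$.

\end{document}
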